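\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{The Zero-Flow Window Can Be Arbitrarily Narrow\\ for High-Dimensional Log-concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
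A rectified flow between two independent copies of a distribution stands still at $t=1/2$. Zero-flow encoders use this fact by penalizing the velocity on a window of times around the midpoint. This paper shows that no window of fixed width is valid in all dimensions, even for smooth log-concave data. First, for every $\varepsilon>0$ we construct such a distribution whose flow carries a $1-\varepsilon$ fraction of the largest possible kinetic energy at every time at least $\varepsilon$ away from $0$, $1/2$ and $1$. It follows that, for independent uniform points $X,X'$ of a suitable convex body, $X+2X'$ nearly determines $X$ in mean square, whereas $X+X'$ always leaves half of its variance unexplained. Second, we show that at condition number $\kappa$ the narrowest window, measured in the worst direction, has width between the orders $\kappa^{-1/2}$ and $\kappa^{-1/4}$. Third, we construct an arbitrarily faint watermark that preserves log-concavity and sufficiency. For any square-integrable target with a bounded density, after a slight reweighting, it makes the population zero-flow loss over unrestricted velocity fields arbitrarily small for all encoders with atomless output.
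\end{abstract}

\section{Introduction}

Flow matching and rectified flow \citep{lipman2023,liu2023} learn a velocity field by predicting the displacement between two samples from a point on the segment that joins them. These methods were designed for generation, but the field also carries statistical information. \citet{wang2026a} observed that it vanishes at $t=1/2$ when the two samples are independent and identically distributed, and proved the converse for distributions with non-vanishing characteristic functions. They used this \emph{zero-flow criterion} to learn sufficient representations.

The criterion concerns a single instant, whereas their training loss penalizes the velocity under a weight that is spread around that instant. It is therefore natural to ask how far the criterion extends in time. For which distributions does the flow remain slow near the midpoint?

Recent works note that the velocity is nonzero at other times, and remove this effect by symmetrizing the interpolation \citep{shlenskii2026,wang2026b}. The size of the effect is easy to compute in two cases. For a Gaussian, the relative energy of the flow is at most $(2t-1)^2$ in every dimension. For a fair coin, it jumps to its maximum as soon as $t$ leaves $1/2$. This jump comes from multimodality: at the midpoint two opposite displacements can be equally likely, and any change of $t$ breaks the tie. Log-concavity excludes that mechanism, because the displacement then has a log-concave conditional law at every time and place. One might therefore expect log-concave distributions to behave like Gaussians.

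In this paper, we show that they can behave like the coin. First, we identify a quadratic gate that turns a prediction error $V$ into exactly $V-(t-1/2)^2V^2$. Second, we show that the gate can be realized by log-concave distributions at an arbitrarily small cost, by adapting the suspension construction of \citet{bkl2026}. Third, we stack many gates. At the midpoint this changes nothing, and at every other interior time it drives the error towards zero. We then consider two applications, to the choice of the time weight and to the shortcut problem in representation learning. Our contributions are as follows.
\begin{itemize}
\item We construct smooth log-concave distributions, and convex bodies, whose flow has nearly maximal energy outside arbitrarily small neighbourhoods of $0$, $1/2$ and $1$. The dimension grows as the neighbourhoods shrink (Theorem~\ref{thm.main}, Corollary~\ref{cor.body}).
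\item We prove that a log-concave example must have dependent coordinates, a large dimension and a large condition number. A condition number polynomial in the inverse window width is both necessary and sufficient for failure in one direction, although our two exponents differ (Theorem~\ref{thm.positive}, Corollary~\ref{cor.window}).
\item For every time weight on $(0,1)$, we compute the exact worst-case normalized penalty of a sufficient encoder over log-concave data of all dimensions (Corollary~\ref{cor.weight}).
\item We construct a log-concave shortcut for the population zero-flow loss, with unrestricted velocity fields and atomless encoders (Theorem~\ref{thm.watermark}).
\end{itemize}

\section{Background}

Random variables are written in capitals or Greek letters, and deterministic vectors in boldface. The norm $\|\cdot\|$ is Euclidean, $\be_1$ is the first coordinate vector, and $\preceq$ is the order on symmetric matrices. The letter $C$ denotes a universal constant whose value may change. A prime marks an independent copy. We set
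\[
X_t=(1-t)X+tX',\qquad D=X'-X,
\]
and use the subscript $t$ in the same way for other variables.

\subsection{Rectified Flow and the Zero-flow Loss}

Let $X\sim P$ have a finite, nonsingular covariance. The rectified flow from $P$ to itself has velocity $\bv_t(\bz)=\E[D\mid X_t=\bz]$. We measure its \emph{relative energy} in total, in a direction $\ba\neq0$, and in the worst direction:
\[
\cE_P(t)=\frac{\E\|\bv_t(X_t)\|^2}{\E\|D\|^2},\qquad
\cE_P(t;\ba)=\frac{\E(\ba^\top\bv_t(X_t))^2}{\E(\ba^\top D)^2},\qquad
\bar\cE_P(t)=\sup_{\ba}\cE_P(t;\ba).
\]
Conditional expectation is an orthogonal projection, so $0\le\cE_P\le\bar\cE_P\le1$, and $1-\cE_P(t)$ is the optimal regression error divided by $\E\|D\|^2$. Exchanging $X$ and $X'$ shows that these quantities are symmetric about $t=1/2$ and vanish there. The quantity $\bar\cE_P$ is unchanged by invertible affine maps. For a Gaussian, linear regression gives
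\begin{equation}\label{eq.gauss}
\cE_P(t)=\bar\cE_P(t)=\frac{(2t-1)^2}{1+(2t-1)^2}.
\end{equation}

Given features $Y$, an encoder $f$ is \emph{sufficient} if the conditional law of $X$ given $Y$ depends only on $f(Y)$. The loss of \citet[Section 3.3]{wang2026a}, which is minimized over both $\bu$ and $f$, is
\begin{equation}\label{eq.loss}
L(\bu,f)=\int_0^1\omega(t)\,\E\|\bu_t(X_t,f(Y),Y)\|^2\,\dd t+\int_0^1\E\|D-\bu_t(X_t,f(Y'),Y)\|^2\,\dd t .
\end{equation}
The weight $\omega\ge0$ is concentrated near $1/2$. We call the first term the penalty and the second the regression term.

\subsection{Log-concave Distributions}

A density $e^{-U}$ is log-concave if $U:\R^d\to\R\cup\{+\infty\}$ is convex. It has \emph{condition number} at most $\kappa$ if $U$ is twice continuously differentiable and $mI\preceq\nabla^2U\preceq\kappa mI$ for some $m>0$. We use four classical facts.
\begin{itemize}
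\item[(F1)] Marginals of log-concave densities are log-concave \citep{prekopa1973}.
\item[(F2)] An even log-concave density on $\R$ with variance $1$ has fourth moment at most $6$ \citep{kpb1961}. Its value at zero lies in $[12^{-1/2},2^{-1/2}]$ \citep{hensley1980}.
\item[(F3)] If $\nabla^2U\succeq mI$, the covariance of $e^{-U}$ is at most $I/m$ \citep{bl1976}.
\item[(F4)] If $\xi,\zeta$ are independent real log-concave variables, $\E[\xi\mid\xi+\zeta=z]$ is nondecreasing in $z$ \citep{efron1965}.
\end{itemize}

In their proof of the Kannan--Lov\'asz--Simonovits conjecture, \citet[Section 5]{bkl2026} use a construction called \emph{suspension}. It takes many independent copies of a distribution and appends a noisy normalized sum of a nonlinear statistic as a new coordinate, while keeping the joint law log-concave. Each level of our example is a suspension. What we add is the error identity for the gate and an iteration whose errors remain small at any depth.

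\subsection{Recovering a Summand from a Sum}

Since $X=X_t-tD$, a relative energy close to $1$ means that $X$ can be recovered from one weighted sum of $X$ and $X'$. \citet{bdk2005} studied the maximal correlation between a variable and its sum with scaled noise. They showed that it is monotone in the scale for self-decomposable noise, and can behave irregularly for general noise. For real log-concave variables, regression on a sum is controlled by (F4), whose possible multivariate extensions are discussed by \citet{sw2014}.

For rectified flows, \citet{hcd2025} showed that the dependent coupling $X'=-X$ of a Gaussian with itself has zero regression loss. \citet{ch2026} showed that this loss is not lower semicontinuous under weak convergence of couplings. Our example makes the loss nearly zero under three simultaneous constraints: the coupling is independent, the two marginals are equal, and they are log-concave.

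\section{The Zero-flow Window}

\subsection{Maximal Energy Next to the Midpoint}

For $\delta,\tau>0$, let
\[
T(\delta,\tau)=\{t\in[\tau,1-\tau]:\ |t-1/2|\ge\delta\}.
\]
The three excluded times are unavoidable, since every $P$ has $\cE_P(1/2)=0$ and $\cE_P(0)=\cE_P(1)=1/2$.

\begin{theorem}[Arbitrarily Narrow Window]\label{thm.main}
Let $\varepsilon,\delta,\tau\in(0,1/4]$. There is a smooth log-concave distribution $P$ on $\R^d$, with condition number at most $\kappa$, such that
\[
\cE_P(t;\be_1)\ge1-\varepsilon\qquad\text{for all }t\in T(\delta,\tau),
\]
where
\[
\kappa\le\frac{C}{\varepsilon^3\delta^4\tau^2},\qquad
\log d\le\frac{C}{\varepsilon\delta^2}\log\frac1{\varepsilon\delta\tau}.
\]
The first coordinate is symmetric and has variance $1$. After the other coordinates are multiplied by a small enough constant, we also have $\cE_P(t)\ge1-\varepsilon$ on $T(\delta,\tau)$. The rescaled distribution has a finite condition number, which need not obey the bound above.
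\end{theorem}
The proof is in Appendix~\ref{app.main}. Since $\cE_P\le1$ for every distribution, the worst case over log-concave distributions equals the worst case over all distributions.

\begin{corollary}[Louder Noise Can Help]\label{cor.body}
For every $\varepsilon\in(0,1/6]$ there is a convex body, in some dimension, whose uniform distribution satisfies $\cE_P\ge1-\varepsilon$ on $T(\varepsilon,\varepsilon)$. For independent uniform points $X,X'$ of this body,
\begin{align*}
\E\|X-\E[X\mid X+X']\|^2&=\tfrac12\,\E\|X-\E X\|^2,\\
\E\|X-\E[X\mid X+2X']\|^2&\le\varepsilon\,\E\|X-\E X\|^2 .
\end{align*}
\end{corollary}
The proof is in Appendix~\ref{app.body}. If $X'$ is viewed as noise, then doubling the noise removes almost all of the estimation error.

\subsection{Product Gates}\label{sec.gate}

Let the first coordinate $\xi$ of $X\sim P$ have mean $0$ and variance $1$. We track the error in predicting its displacement,
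\[
V_P(t)=\E\big(\xi'-\xi-\E[\xi'-\xi\mid X_t]\big)^2=2\big(1-\cE_P(t;\be_1)\big)\in[0,2].
\]
Take $2n$ independent copies $(X^i,X'^i)$ of the pair $(X,X')$, with first coordinates $(\xi^i,\xi'^i)$. The \emph{product gate} is
\[
\Phi=\frac1{\sqrt n}\sum_{j=1}^n\xi^{2j-1}\xi^{2j},
\]
where superscripts are indices. Define $\Phi'$ in the same way from the primed copies. Both have mean $0$ and variance $1$. Let $\hat\Phi$ and $\hat\Phi'$ be their conditional expectations given $(X^1_t,\dots,X^{2n}_t)$.

Suppose that we append a coordinate $\eta$ to the vector $(X^1,\dots,X^{2n})$, so that $\eta_t$ is observed as well. For $0<t<1$, we predict $\eta'-\eta$ by
\begin{equation}\label{eq.pred}
H=\frac{\hat\Phi'}{2(1-t)}-\frac{\hat\Phi}{2t}+\frac{1-2t}{2t(1-t)}\,\eta_t .
\end{equation}
Comparing the coefficients of $\eta$ and $\eta'$ gives
\begin{equation}\label{eq.err}
\eta'-\eta-H=\frac{\eta'-\hat\Phi'}{2(1-t)}-\frac{\eta-\hat\Phi}{2t}.
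\end{equation}
For the ideal choice $\eta=\Phi$, the mean square of this error can be computed exactly.

\begin{lemma}[Gate Identity]\label{lem.gate}
For every such $P$, every $n\ge1$ and every $0<t<1$,
\[
\E\left(\frac{\Phi'-\hat\Phi'}{2(1-t)}-\frac{\Phi-\hat\Phi}{2t}\right)^2=V_P(t)-(t-\tfrac12)^2\,V_P(t)^2 .
\]
\end{lemma}
The proof is in Appendix~\ref{app.gate}. Each ideal gate increases $1/V_P(t)$ by at least $(t-1/2)^2$. For example, a Gaussian has error $9/5$ at $t=2/3$, and $k$ levels of gates reduce it to at most $36/(k+20)$.

The gain does not depend on $n$, while the Hessian of the gate has operator norm $n^{-1/2}$. For large $n$, a little curvature in the input potentials therefore absorbs the nonconvexity of the gate. We add a little noise to the output to obtain a density, and multiply by a wide Gaussian to supply curvature for the next level. Both operations can be made to cost less than the gate gains.

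\subsection{Conditions That Keep the Window Open}

The example has dependent coordinates, a large condition number and a large dimension. Each of these features is necessary.

\begin{theorem}[Slow Flow Near the Midpoint]\label{thm.positive}
Let $P$ have a log-concave density on $\R^d$, and let $0<t<1$.
\begin{itemize}
\item[(i)] If $P$ is an invertible affine image of a product of distributions on $\R$, then $\bar\cE_P(t)\le\dfrac{|2t-1|}{1+|2t-1|}$.
\item[(ii)] If $P$ has condition number at most $\kappa$, then $\bar\cE_P(t)\le2\sqrt\kappa\,|2t-1|$.
\item[(iii)] In all cases, $\bar\cE_P(t)^2\le6d\,\big|\log\frac t{1-t}\big|$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app.positive}. Define the \emph{zero-flow window}
\[
w(P)=\inf\{|t-1/2|:\ \bar\cE_P(t)>1/2\},
\]
with $w(P)=1/2$ if the set is empty. By part (i), Gaussians and log-concave products have $w(P)=1/2$.

\begin{corollary}[Width of the Window]\label{cor.window}
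Let $w_\kappa$ be the infimum of $w(P)$ over distributions of any dimension with condition number at most $\kappa$. Let $w^{(d)}$ be the infimum over log-concave densities on $\R^d$. For $\kappa\ge1$ and $d\ge3$,
\[
\frac1{8\sqrt\kappa}\le w_\kappa\le\frac{C}{\kappa^{1/4}},\qquad
\frac1{120\,d}\le w^{(d)}\le C\sqrt{\frac{\log\log d}{\log d}} .
\]
\end{corollary}
The proof is in Appendix~\ref{app.cor}.

\section{Application: Choosing the Time Weight}

Suppose that $Y$ is independent of $X\sim P$. Every encoder is then sufficient, and the exact conditional velocity is $\bv_t$. Evaluated at this velocity, the penalty in \eqref{eq.loss} equals $\E\|D\|^2\int\omega(t)\cE_P(t)\,\dd t$. Ideally it would be close to zero.

\begin{corollary}[Worst-case Penalty]\label{cor.weight}
For every probability measure $\omega$ on $(0,1)$,
\[
\sup_P\int\cE_P(t)\,\omega(\dd t)=1-\omega(\{1/2\}),
\]
where $P$ ranges over smooth log-concave distributions of all dimensions and all finite condition numbers.
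\end{corollary}
The proof is in Appendix~\ref{app.cor}. Consider the Laplace weight $\omega(t)\propto e^{-|t-1/2|/b}$ used by \citet{wang2026a}, normalized to have mass one. By \eqref{eq.gauss}, the integral is at most $8b^2$ for Gaussians. By Theorem~\ref{thm.positive}, it is at most $4b\sqrt\kappa$ at condition number $\kappa$. Over all log-concave distributions, its supremum is $1$ for every $b>0$.

The symmetrized fields of \citet{shlenskii2026} and \citet{wang2026b} vanish at all times when the two distributions agree, so they avoid this bias. Corollary~\ref{cor.weight} shows that no fixed bandwidth can replace that symmetrization uniformly over log-concave data.

\section{Application: Log-concave Shortcuts}

A shortcut is a superficial feature that lets a loss saturate without the encoder learning anything useful. \citet{wang2026a} report that zero-flow encoders withstand the random patch watermarks that defeat a contrastive loss. Our construction gives a different watermark, which saturates their population loss by letting the velocity field read the displacement directly from $X_t$.

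\begin{theorem}[Log-concave Watermark]\label{thm.watermark}
Let $(A,Y)$ be a pair of random vectors, where $A\in\R^p$ has a bounded density and $\E\|A\|^2<\infty$. For every $\varepsilon\in(0,1/2]$, there are features $\tilde Y$ and a target $X=(\tilde A,W)$ with the following properties.
\begin{itemize}
\item[(a)] The laws of $(\tilde A,\tilde Y)$ and $(A,Y)$ are within $\varepsilon$ in total variation, and $\E\|W\|^2\le\varepsilon$.
\item[(b)] An encoder is sufficient for $(X,\tilde Y)$ if and only if it is sufficient for $(A,Y)$.
\item[(c)] If the conditional densities of $A$ given $Y$ are log-concave, so are those of $X$ given $\tilde Y$.
\item[(d)] For the data $(X,\tilde Y)$, we have $\inf_{\bu}L(\bu,f)\le\varepsilon$ for every weight $\omega$ and every encoder $f$ such that $f(Y)$ has no atoms. The infimum is over all measurable fields.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app.watermark}. For an atomless encoder, the penalty evaluates $\bu$ on a set that the regression term visits with probability zero. An unrestricted field can thus avoid the penalty on any data, and only the regression term ranks such encoders. The watermark makes that term small too.

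For example, let $Y_1,Y_2,N$ be independent standard Gaussians, and let $Y=(Y_1,Y_2)$ and $A=Y_1+N$. For independent Gaussian endpoints with variances $1$ and $\alpha$, the optimal regression loss is
\[
\int_0^1\frac{\alpha\,\dd t}{(1-t)^2+\alpha t^2}=\frac\pi2\sqrt\alpha .
\]
Hence $\inf_\bu L$ is $\pi/2$ for the sufficient encoder $f(Y)=Y_1$, and $\pi/\sqrt2$ for the useless encoder $f(Y)=Y_2$. After watermarking, both values are at most $\varepsilon$.

\section{Limitations}

The bounds in Corollary~\ref{cor.window} do not match. The dimension of our example is exponential in a power of $1/\delta$, so the example rules out dimension-free guarantees but does not predict failure at practical bandwidths. The statement about total energy uses coordinates of very different scales. After whitening, we obtain a nearly maximal energy in one direction only. All results concern population quantities, and a network of limited capacity may be unable to exploit the shortcut of Theorem~\ref{thm.watermark}.

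\section{Conclusion and Future Works}

We showed that, uniformly over log-concave distributions of all dimensions, the zero-flow phenomenon is confined to the single time $t=1/2$. This determines the worst case of every time weight and yields a shortcut that preserves log-concavity.

Two questions remain open: the exact exponent of $\kappa$ in the window, and whether the total relative energy has a dimension-free modulus of continuity at $1/2$ for log-concave distributions with identity covariance.

\appendix

\section{Proofs}

We use two elementary observations throughout.

\emph{Domination.} If $Q\le\Gamma P$ as measures, then $Q\otimes Q\le\Gamma^2P\otimes P$. The mean squared error of any fixed predictor under $Q$ is therefore at most $\Gamma^2$ times its error under $P$.

\emph{Shrinking.} Multiplying coordinates $2,\dots,d$ by $\gamma>0$ does not change the information in $X_t$. Suppose that $D_1$ can be predicted from $X_t$ with mean squared error at most $V$. Predicting the other coordinates by zero shows that the rescaled distribution $P_\gamma$ satisfies
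\begin{equation}\label{eq.shrink}
1-\cE_{P_\gamma}(t)\le\frac{V+\gamma^2\,\E\|D\|^2}{\E D_1^2},
\end{equation}
where $D$ is the displacement before rescaling.

\subsection{Proof of Lemma~\ref{lem.gate}}\label{app.gate}

\begin{proof}
Write $V=V_P(t)$, $M=\E[\xi\mid X_t]$, $M'=\E[\xi'\mid X_t]$ and $\Delta=(\xi'-\xi)-(M'-M)$, so that $\E\Delta^2=V$. We have $\xi=\xi_t-t(\xi'-\xi)$ and $\xi'=\xi_t+(1-t)(\xi'-\xi)$, where $\xi_t$ is a coordinate of $X_t$. Hence
\[
\xi-M=-t\Delta,\qquad \xi'-M'=(1-t)\Delta .
\]
These errors are orthogonal to $M$ and $M'$, and $\E\xi\xi'=0$. Therefore
\begin{equation}\label{eq.gram}
\E M^2=1-t^2V,\qquad \E M'^2=1-(1-t)^2V,\qquad \E MM'=t(1-t)V .
\end{equation}
Independence of the copies gives $\hat\Phi=n^{-1/2}\sum_jM^{2j-1}M^{2j}$, and likewise for $\hat\Phi'$. Terms with different $j$ are independent and centred. Thus $\E\hat\Phi^2$, $\E\hat\Phi'^2$ and $\E\hat\Phi\hat\Phi'$ are the squares of the three numbers in \eqref{eq.gram}. Using orthogonality again,
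\begin{align*}
\E(\Phi-\hat\Phi)^2&=t^2\big(2V-t^2V^2\big),\\
\E(\Phi'-\hat\Phi')^2&=(1-t)^2\big(2V-(1-t)^2V^2\big),\\
\E(\Phi-\hat\Phi)(\Phi'-\hat\Phi')&=-t^2(1-t)^2V^2 .
\end{align*}
The expectation in the lemma is therefore
\[
\tfrac14\Big[4V-\big(t^2+(1-t)^2-2t(1-t)\big)V^2\Big]=V-\tfrac14(2t-1)^2V^2 .\qedhere
\]
\end{proof}

\subsection{A Log-concave Realization of the Gate}\label{app.step}

We truncate the gate so that its gradient is bounded. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. On $\R^{2n}$, let
\[
g_n(\by)=\chi(\|\by\|^2)\sum_{j=1}^ny_{2j-1}y_{2j},\qquad \psi(\by)=\sqrt n\,g_n(\by/\sqrt n).
\]
The quadratic form above is bounded by $\|\by\|^2/2$, its gradient has norm $\|\by\|$, and its Hessian has operator norm $1$. Also, $g_n$ vanishes for $\|\by\|\ge2$. By the product rule, there is a constant $K\ge1$, depending only on $\chi$, such that
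\begin{equation}\label{eq.psi}
\|\nabla\psi\|\le K,\qquad \|\nabla^2\psi\|_{\mathrm{op}}\le K/\sqrt n .
\end{equation}
As noise we use the hyperbolic secant density $e^{-\ell}$, where $\ell(x)=\log(2\cosh(\pi x/2))$. It is even and has variance $1$, and $|\ell'|\le2$ and $0\le\ell''\le3$.

Fix $c,\sigma^2\in(0,1/100]$, and set
\begin{equation}\label{eq.n}
B=\frac{13K^2}{\sigma^2},\qquad
n=\left\lceil\max\left\{\Big(\frac{8K}{c\sigma}\Big)^2,\ \Big(\frac{40}{\sigma^2}\Big)^4\right\}\right\rceil .
\end{equation}
Call a density $e^{-U}$ \emph{admissible} if its first coordinate is symmetric with variance $1$, the function $U$ is smooth, and
\begin{equation}\label{eq.adm}
\frac c4\,(I+\be_1\be_1^\top)\preceq\nabla^2U\preceq B\,(2I-\be_1\be_1^\top).
\end{equation}
Both inequalities leave room in the first coordinate, which the next gate will use.

\begin{lemma}[One Level]\label{lem.step}
If $P$ is admissible on $\R^d$, there is an admissible $P_+$ on $\R^{2nd+1}$ such that, for all $\tau\in(0,1/4]$ and $t\in[\tau,1-\tau]$,
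\[
V_{P_+}(t)\le(1+4c)\Big(V_P(t)-(t-\tfrac12)^2V_P(t)^2+\frac{\sigma^2}{\tau^2}\Big).
\]
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{sec.gate}. Let $N$ be an independent variable with density $e^{-\ell}$, and put
\[
\Psi=\psi(\xi^1,\dots,\xi^{2n}),\qquad \eta=\Psi+\sigma N .
\]
Let $Q$ be the law of $(\eta,X^1,\dots,X^{2n})$. We will obtain $P_+$ by reweighting $Q$ and normalizing its first coordinate.

\emph{Step 1: the truncation is small.} By (F1) and (F2), the variable $\xi$ has fourth moment at most $6$. Hence $\E\Phi^4\le3+36/n\le39$, and Chebyshev's inequality gives $\Pr\big(\sum_i(\xi^i)^2>3n\big)\le10/n$. Outside this event $\Psi=\Phi$. Everywhere, $|\Psi|\le|\Phi|$ and $|\Phi-\Psi|\le|\Phi|$. By the Cauchy--Schwarz inequality and \eqref{eq.n},
\[
\beta:=\big(\E(\Phi-\Psi)^2\big)^{1/2}\le(390/n)^{1/4}\le\sigma^2/8 .
\]
It follows that $(1-\beta)^2\le\E\Psi^2\le1$, and so
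\begin{equation}\label{eq.var}
1\le\E\eta^2\le1.01 .
\end{equation}

\emph{Step 2: $Q$ is log-concave.} Up to a constant, its potential is
\[
U_Q(y,\bx^1,\dots,\bx^{2n})=\sum_iU(\bx^i)+\ell\Big(\frac{y-\psi(x^1_1,\dots,x^{2n}_1)}\sigma\Big).
\]
Consider a direction $(a,\bh)$ with $\bh=(\bh^1,\dots,\bh^{2n})$, and let $\br=(h^1_1,\dots,h^{2n}_1)$. The second derivative of the last term in this direction is
\[
\frac{\ell''}{\sigma^2}\,(a-\br^\top\nabla\psi)^2-\frac{\ell'}\sigma\,\br^\top\nabla^2\psi\,\br .
\]
By \eqref{eq.psi} and \eqref{eq.n}, the first summand lies between $0$ and $6(a^2+K^2\|\br\|^2)/\sigma^2$, and the second has absolute value at most $c\|\br\|^2/4$. By \eqref{eq.adm}, the second derivative of $\sum_iU(\bx^i)$ lies between $\frac c4(\|\bh\|^2+\|\br\|^2)$ and $B(2\|\bh\|^2-\|\br\|^2)$. Since $6K^2/\sigma^2+c/4\le B$, adding these bounds gives
\begin{equation}\label{eq.hess}
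\frac c4\|\bh\|^2\le(a,\bh)^\top\nabla^2U_Q\,(a,\bh)\le2B\|\bh\|^2+\frac6{\sigma^2}a^2 .
\end{equation}
In particular $Q$ is log-concave, and so is $\eta$ by (F1). Changing the signs of $N$ and of $\xi^1,\xi^3,\dots,\xi^{2n-1}$ preserves the law of $(N,\xi^1,\dots,\xi^{2n})$ and changes the sign of $\eta$. Thus $\eta$ is symmetric, and (F2) gives $\E\eta^4\le6(1.01)^2\le6.14$.

\emph{Step 3: prediction under $Q$.} Write $V=V_P(t)$ and $V_*=V-(t-1/2)^2V^2\le2$. In \eqref{eq.err}, substitute $\eta=\Phi+(\Psi-\Phi)+\sigma N$, and do the same for $\eta'$. The truncation terms together have $L^2$ norm at most $\beta/\tau$. The noise terms are centred and independent of the rest, with total variance at most $\sigma^2/(2\tau^2)$. By Lemma~\ref{lem.gate} and the triangle inequality,
\begin{equation}\label{eq.Qerr}
\E(\eta'-\eta-H)^2\le\Big(\sqrt{V_*}+\frac\beta\tau\Big)^2+\frac{\sigma^2}{2\tau^2}
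\le V_*+\frac{2\beta}{\tau^2}+\frac{\sigma^2}{2\tau^2}\le V_*+\frac{\sigma^2}{\tau^2}.
\end{equation}
The middle inequality uses $2\sqrt2\,\tau+\beta\le2$.

\emph{Step 4: curvature for the next level.} Define
\[
Z=\E e^{-c\eta^2/2},\qquad \lambda^2=Z^{-1}\,\E\big[\eta^2e^{-c\eta^2/2}\big],\qquad\lambda>0.
\]
Reweight $Q$ by $e^{-c\eta^2/2}/Z$, and let $P_+$ be the resulting law of $(\eta/\lambda,X^1,\dots,X^{2n})$. Its first coordinate is symmetric with variance $1$. From $e^{-x}\ge1-x$, \eqref{eq.var} and the bound on $\E\eta^4$, we get
\[
1-0.51c\le Z\le1,\qquad 1-3.07c\le Z\lambda^2\le1.01 .
\]
Since $c\le1/100$, these imply $1/2\le\lambda^2\le2$ and $(Z^2\lambda^2)^{-1}\le(1-3.58c)^{-1}\le1+4c$.

The potential of $P_+$ is $U_Q(\lambda y,\bx^1,\dots,\bx^{2n})+c\lambda^2y^2/2$, up to a constant. By \eqref{eq.hess}, its second derivative in the direction $(a,\bh)$ is at least $\frac c4\|\bh\|^2+\frac c2a^2$. It is at most
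\[
2B\|\bh\|^2+(12/\sigma^2+2c)a^2\le2B\|\bh\|^2+Ba^2 .
\]
These are the inequalities \eqref{eq.adm}, so $P_+$ is admissible.

Finally, the predictor $H$ in \eqref{eq.pred} is a fixed function of $(\eta_t,X^1_t,\dots,X^{2n}_t)$, so $H/\lambda$ is a function of the interpolant for $P_+$. The reweighted law is at most $Q/Z$. Domination and \eqref{eq.Qerr} give $V_{P_+}(t)\le(Z^2\lambda^2)^{-1}(V_*+\sigma^2/\tau^2)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}\label{app.main}

\begin{proof}
Choose
\[
c=\frac{\varepsilon\delta^2}{16},\qquad \sigma^2=\frac{\varepsilon^2\delta^2\tau^2}8 .
\]
Both are at most $1/100$. The standard Gaussian $P_0$ on $\R$ is admissible. Define $P_{j+1}=(P_j)_+$ by Lemma~\ref{lem.step}. These distributions do not depend on $t$.

Fix $t\in T(\delta,\tau)$ and write $V_j=V_{P_j}(t)\in[0,2]$. Then $V_{j+1}\le F(V_j)$, where
\[
F(V)=(1+4c)\big(V-\delta^2V^2+\sigma^2/\tau^2\big)
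\]
is increasing on $[0,2]$. For $\varepsilon\le V\le2$,
\[
F(V)\le V-\delta^2V^2+\frac{\varepsilon\delta^2V}4+\frac{\varepsilon^2\delta^2}4\le V-\frac{\delta^2V^2}2 .
\]
In particular $F(\varepsilon)\le\varepsilon$, so once $V_j\le\varepsilon$, all later terms are at most $\varepsilon$. If $V_j$ and $V_{j+1}$ both exceed $\varepsilon$, the same inequality gives $1/V_{j+1}\ge1/V_j+\delta^2/2$. Hence $V_k\le\varepsilon$ for $k=\lceil2/(\varepsilon\delta^2)\rceil$.

Take $P=P_k$. Then $\cE_P(t;\be_1)\ge1-\varepsilon/2$ on $T(\delta,\tau)$. By \eqref{eq.adm}, the condition number is at most $8B/c\le C\varepsilon^{-3}\delta^{-4}\tau^{-2}$. The dimension is at most $(3n)^k$, and \eqref{eq.n} gives $\log(3n)\le C\log(1/(\varepsilon\delta\tau))$. The statement about $\cE_P$ follows from \eqref{eq.shrink} with $\E D_1^2=2$ and $\gamma^2\E\|D\|^2\le\varepsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor.body}}\label{app.body}

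\begin{proof}
Apply Theorem~\ref{thm.main} with parameters $(\varepsilon/16,\varepsilon,\varepsilon)$. We obtain a density $e^{-U}$ under which $D_1$ can be predicted with error at most $\varepsilon/8$ on $T(\varepsilon,\varepsilon)$. Let $U_0=U-\min U$, and consider the convex bodies
\[
\mathcal K_j=\{(\bx,\by)\in\R^d\times\R^j:\ \|\by\|\le1-U_0(\bx)/j\}.
\]
The $\bx$-marginal of the uniform distribution on $\mathcal K_j$ has density proportional to $(1-U_0/j)_+^j$. This function is at most $e^{-U_0}$ and converges to it pointwise. By dominated convergence, for large $j$ the marginal density is at most $2e^{-U}$ and the first coordinate has variance at least $1/2$.

For this body $\E D_1^2\ge1$, and by domination $D_1$ can be predicted with error at most $\varepsilon/2$. Shrinking the other coordinates preserves convexity, so \eqref{eq.shrink} gives a body with $\cE_P\ge1-\varepsilon$ on $T(\varepsilon,\varepsilon)$. Finally, $X=X_t-tD$ implies
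\[
\E\|X-\E[X\mid X_t]\|^2=2t^2\big(1-\cE_P(t)\big)\,\E\|X-\E X\|^2 .
\]
Take $t=1/2$ and $t=2/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.positive}}\label{app.positive}

\begin{proof}
By symmetry we may assume that $t\ge1/2$.

(i) First let $d=1$, with mean $0$ and variance $1$. By (F4), $g(z)=\E[X\mid X_t=z]$ is nondecreasing. Exchanging $X$ and $X'$, and using $X_t-X_{1-t}=(2t-1)D$, we obtain
\[
2\,\E[Dg(X_t)]=\E\big[D\,(g(X_t)-g(X_{1-t}))\big]\ge0 .
\]
By \eqref{eq.gram}, $\E[Dg(X_t)]=\E[(M'-M)M]=tV_P(t)-1$. Thus $V_P(t)\ge1/t$, and $\cE_P(t)\le1-1/(2t)$, which is the claimed bound.

For a product distribution, both $D$ and $\bv_t(X_t)$ have independent centred coordinates. Hence $\cE_P(t;\ba)$ is a weighted average of one-dimensional relative energies. Affine invariance completes the argument.

(ii) Let $mI\preceq\nabla^2U\preceq\kappa mI$ and fix $\ba$. Write
\[
g_t=\ba^\top\bv_t,\qquad \Sigma(\bz)=\Cov(D\mid X_t=\bz),\qquad G=\nabla U(X)+\nabla U(X').
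\]
The pair $(X_t,D)$ has density $\exp\{-U(\bz-t\bh)-U(\bz+(1-t)\bh)\}$ at $(\bz,\bh)$. The Hessian of its potential in $\bh$ is at least $mI/2$. By (F3), $\Sigma\preceq2I/m$, and so
\begin{equation}\label{eq.b1}
\|\Sigma\ba\|^2\le\frac2m\,\ba^\top\Sigma\ba .
\end{equation}
The density $p_t$ of $X_t$ is log-concave by (F1). Differentiating under the integral gives
\[
0\succeq\nabla^2\log p_t(\bz)=\Cov(G\mid X_t=\bz)-\E[\nabla^2U(X)+\nabla^2U(X')\mid X_t=\bz],
\]
so $\Cov(G\mid X_t)\preceq2\kappa mI$. Differentiation also gives
\[
\nabla g_t=-\Cov(G,\ba^\top D\mid X_t),\qquad \partial_tg_t=\Cov(D^\top G,\ba^\top D\mid X_t).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.b2}
\|\nabla g_t\|^2\le2\kappa m\,\ba^\top\Sigma\ba .
\end{equation}

The conditional potential of $D$ has two-sided Hessian bounds and a minimizer of norm $O(1+\|\bz\|)$, uniformly in $t$. Hence $g_t$, $\nabla g_t$ and $\partial_tg_t$ grow at most polynomially in $\bz$. We may therefore differentiate $R(t)=\E(\ba^\top D-g_t(X_t))^2$ under the expectation:
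\[
R'(t)=-2\,\E\big[(\ba^\top D-g_t)(\partial_tg_t+D^\top\nabla g_t)\big]=-2\,\E[\ba^\top\Sigma\,\nabla g_t].
\]
Since $R(t)=\E[\ba^\top\Sigma\ba]$, the bounds \eqref{eq.b1} and \eqref{eq.b2} give $|R'|\le4\sqrt\kappa\,R$. Moreover, $R(t)\le R(1/2)=\E(\ba^\top D)^2$. Thus
\[
\cE_P(t;\ba)=1-R(t)/R(1/2)\le4\sqrt\kappa\,(t-1/2).
\]

(iii) Let $r=t/(1-t)\ge1$, and define
\[
X^\circ=X',\qquad X^{\circ\circ}=(1-1/r)X'+X/r .
\]
The pair $(X^\circ,X^{\circ\circ})$ has interpolant $X_t$ and displacement $-D/r$. Let $\mu$ and $\nu$ be the densities of $(X,X')$ and $(X^\circ,X^{\circ\circ})$. The linear map between the pairs has absolute determinant $r^{-d}$. Since $U$ is convex and $U(X)$ is integrable,
\[
\int(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}(\nu\,\|\,\mu)=d\log r+\E[U(X^{\circ\circ})-U(X)]\le d\log r .
\]
Consider $J=(\ba^\top D)\,\ba^\top\bv_t(X_t)$ as a function of the pair. Under $\nu$, it has the law that $-J/r$ has under $\mu$. The variable $\ba^\top D$ is symmetric and log-concave. The Cauchy--Schwarz and Jensen inequalities and (F2) therefore give
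\[
\E_\mu J^2\le\E(\ba^\top D)^4\le6\big(\E(\ba^\top D)^2\big)^2 .
\]
Consequently,
\[
\Big(1+\frac1r\Big)\E_\mu J=\int J\,(\sqrt\mu+\sqrt\nu)(\sqrt\mu-\sqrt\nu)\le\Big(1+\frac1r\Big)\sqrt{6d\log r}\;\E(\ba^\top D)^2 .
\]
The claim follows because $\E_\mu J=\E(\ba^\top\bv_t(X_t))^2$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor.window} and~\ref{cor.weight}}\label{app.cor}

\begin{proof}[Proof of Corollary~\ref{cor.window}]
The lower bound on $w_\kappa$ follows from Theorem~\ref{thm.positive}(ii). The lower bound on $w^{(d)}$ follows from part (iii), since $|\log(t/(1-t))|\le5|t-1/2|$ when $|t-1/2|\le1/4$.

For the upper bounds, apply Theorem~\ref{thm.main} with $\varepsilon=\tau=1/4$. For each $\delta\le1/4$, it gives a distribution with $w(P)\le\delta$, condition number at most $C\delta^{-4}$ and dimension at most $\exp(C\delta^{-2}\log(1/\delta))$. Take $\delta$ to be a large constant multiple of $\kappa^{-1/4}$ or of $\sqrt{\log\log d/\log d}$. In the second case, append independent Gaussian coordinates to reach dimension $d$. If this $\delta$ exceeds $1/4$, the bound follows from $w\le1/2\le2\delta$.
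\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.weight}]
The upper bound holds because $\cE_P\le1$ and $\cE_P(1/2)=0$. By Theorem~\ref{thm.main}, the supremum is at least $(1-\varepsilon)\,\omega(T(\varepsilon,\varepsilon))$. As $\varepsilon\downarrow0$, the sets $T(\varepsilon,\varepsilon)$ increase to $(0,1)\setminus\{1/2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.watermark}}\label{app.watermark}

\begin{proof}
Let $q(x,\bw)$ be a density from Theorem~\ref{thm.main}, where $x$ is the first coordinate, and let $q_0$ be its first marginal. We take all three parameters of that theorem equal to a number $\alpha$, to be chosen later. The prediction error $V(t)$ for $q$ is at most $2\alpha$ on $T(\alpha,\alpha)$ and at most $2$ elsewhere, so
\begin{equation}\label{eq.intV}
\int_0^1V(t)\,\dd t\le10\alpha .
\end{equation}

\emph{A scale that does not depend on $\alpha$.} We have $q_0(1/4)\ge q_0(0)/e$. Otherwise log-concavity would give $q_0(x)\le q_0(0)e^{-4|x|}$ for $|x|\ge1/4$, and by (F2) the total mass would be at most $q_0(0)(\frac12+\frac1{2e})<1$. Log-concavity now gives $q_0(x)\ge q_0(0)e^{-4|x|}$ for $|x|\le1/4$. Choose $\Lambda$, depending only on $\varepsilon$ and the law of $A$, such that
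\[
\E\big[e^{-4\|A\|_1/\Lambda}\,\mathbf 1\{\|A\|_1\le\Lambda/4\}\big]\ge1-\varepsilon .
\]
Then the weight $\rho(\ba)=\prod_{i=1}^p\big(q_0(a_i/\Lambda)/q_0(0)\big)$ satisfies $0<\rho\le1$ and $Z:=\E\rho(A)\ge1-\varepsilon$.

\emph{Construction.} Let $(\tilde A,\tilde Y)$ have the law of $(A,Y)$ reweighted by $\rho(A)/Z$. Both laws dominate the original law multiplied by $\rho$, which has mass $Z$. Their total variation distance is therefore at most $\varepsilon$. Given $(\tilde A,\tilde Y)$, draw $W_1,\dots,W_p$ independently, where $W_i$ has density $q(\tilde A_i/\Lambda,\cdot)/q_0(\tilde A_i/\Lambda)$. Set $W=\gamma(W_1,\dots,W_p)$, with $\gamma>0$ to be chosen.

The conditional law of $X=(\tilde A,W)$ given $\tilde Y=\by$ is proportional to
\[
P_{A\mid Y=\by}(\dd\ba)\prod_{i=1}^pq(a_i/\Lambda,\bw_i/\gamma)\,\dd\bw_i .
\]
This proves (c), since a product of log-concave functions is log-concave. The map from $P_{A\mid Y=\by}$ to this law does not depend on $\by$. It is inverted by taking the $\ba$-marginal, reweighting by $1/\rho$ and normalizing. The laws of $Y$ and $\tilde Y$ have the same null sets, so (b) follows.

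\emph{The regression term.} Let $p_A$ be the density of $A$. The density of $(\tilde A/\Lambda,W/\gamma)$ is
\[
\frac{\Lambda^p\,p_A(\Lambda\bx)}{Z\,q_0(0)^p}\prod_{i=1}^pq(x_i,\bw_i)\le\Gamma\prod_{i=1}^pq(x_i,\bw_i),\qquad
\Gamma=2\|p_A\|_\infty(\sqrt{12}\,\Lambda)^p,
\]
by (F2). The constant $\Gamma$ does not depend on $\alpha$ or $\gamma$. Define a field $\hat\bu_t(X_t)$ as follows. It predicts $\tilde A_i'-\tilde A_i$ by $\Lambda$ times the first velocity coordinate of $q$, evaluated at the interpolant of $(\tilde A_i/\Lambda,W_i)$. It predicts $W'-W$ by zero. By domination and \eqref{eq.intV},
\[
\int_0^1\E\|D-\hat\bu_t(X_t)\|^2\,\dd t\le10\alpha\,p\Lambda^2\Gamma^2+2\,\E\|W\|^2 .
\]
Choose $\alpha$ so that the first term is at most $\varepsilon/2$. The density bound shows that $W/\gamma$ has a finite second moment, so we can then choose $\gamma$ with $\E\|W\|^2\le\varepsilon/4$. This completes the proof of (a) and bounds the display by $\varepsilon$.

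\emph{The penalty.} Suppose that $f(Y)$ has no atoms. Then $f(\tilde Y)$ has no atoms either, so $f(\tilde Y')\neq f(\tilde Y)$ almost surely. Take
\[
\bu_t(\bz,\bh,\by)=\hat\bu_t(\bz)\,\mathbf 1\{\bh\neq f(\by)\}.
\]
The penalty in \eqref{eq.loss} is zero for this field, and its regression term equals that of $\hat\bu$. Hence $L(\bu,f)\le\varepsilon$, which proves (d).
\end{proof}

\end{document}
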